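# Tangential Lipschitz continuity and convergence rates of a self adaptive alternated inertial algorithm for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The alternated inertial subgradient extragradient algorithm of Wang, Wu, Shehu and Huang selects its step size by an inner product test in place of the classical Armijo test. We ask what this change gains. For a uniformly continuous operator $\mathscr A$ that is bounded away from zero on a bounded set, the selected steps have a uniform positive lower bound there exactly when the direction field $\mathscr A/\|\mathscr A\|$ is Lipschitz. Convergence rates require even less. Consider a solvable variational inequality in a Hilbert space, with $\mathscr A$ pseudo-monotone and uniformly continuous on bounded sets. Suppose that near the feasible set $\mathscr A$ is bounded away from zero, and that its direction field satisfies a Lipschitz inequality only for pairs with $\langle\mathscr Ax,y-x\rangle=0$. Then the algorithm, with the identity as its fixed point mapping, has best residual $o(n^{-1/2})$, and it converges linearly under an error bound. Such an operator need not be Hölder continuous, and its direction field can be nowhere differentiable. With the classical test, convergence under the same hypotheses can be arbitrarily slow.

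**Keywords:** variational inequality; pseudo-monotone operator; self adaptive stepsize; alternated inertial; linear convergence

**Mathematics Subject Classification:** 47H05, 47J20, 47J25, 65K15

## 1. Introduction

Let $D$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\mathscr A:H\to H$. The variational inequality problem (VIP) asks for $x^*\in D$ with $\langle\mathscr Ax^*,y-x^*\rangle\ge0$ for all $y\in D$. We write $\Diamond$ for its solution set and, given $\mathscr T:H\to H$, put $\Delta=\Diamond\cap\operatorname{Fix}(\mathscr T)$.

The extragradient method of Korpelevich [1] projects onto $D$ twice per iteration. Censor et al. [2] replaced the second projection by a projection onto a half-space. From a point $h$ and a step size $\tau>0$, their method computes

$$\begin{cases}s=P_D(h-\tau\mathscr Ah),\\ \mathscr H=\{x\in H:\langle h-\tau\mathscr Ah-s,x-s\rangle\le0\},\\ e=P_{\mathscr H}(h-\tau\mathscr As).\end{cases}\tag{1.1}$$

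When no Lipschitz constant is available, one usually takes the largest $\tau\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ that passes the classical test

$$\tau\|\mathscr As-\mathscr Ah\|\le\mu\|s-h\|.\tag{1.2}$$

This test goes back to Khobotov [3], and Thong and Hieu [4] used it in inertial methods for finding a point of $\Delta$. Wang et al. [5] combined (1.1) with alternated inertia, a Mann step and the weaker test

$$\tau\langle\mathscr As-\mathscr Ah,s-e\rangle\le\mu\|s-h\|\|s-e\|.\tag{1.3}$$

They studied weak convergence for pseudo-monotone, uniformly continuous operators and gave no rate. Related inner product tests appear in Nemirovski [6] and Cai et al. [7]. For $D=H$ the two tests coincide. It is therefore natural to ask whether (1.3) can gain more than a constant factor, and how much regularity of $\mathscr A$ it needs.

Rates for extragradient methods are usually derived from a bound on $\|\mathscr Ax-\mathscr Ay\|$. For Lipschitz operators, Tseng [8] obtained linear convergence under an error bound, and Shehu and Iyiola [9] obtained linear rates with alternated inertia. Dang and Lan [10] proved the residual rate $O(n^{-1/2})$ for Lipschitz generalized monotone operators and $O(n^{-\alpha/2})$ for $\alpha$-Hölder ones. Recent work covers locally Lipschitz operators [11] and generalized-smooth operators [12,13], which are still locally Lipschitz. A linear rate without Lipschitz continuity is stated in [14] for a different scheme, in the setting of monotone inclusions.

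On the other hand, multiplying $\mathscr A$ by a positive function changes neither $\Diamond$ nor pseudo-monotonicity; see Hadjisavvas [15]. Normalized gradient methods [16] use this invariance by design. We show that (1.3) exploits it without any normalization, and that the algorithm of [5] needs Lipschitz control of the direction of $\mathscr A$ only along the hyperplanes orthogonal to $\mathscr A$. For operators that are uniformly continuous on bounded sets, our results are as follows.

1. On a bounded set where $\inf\|\mathscr A\|>0$, the steps selected by (1.3) are bounded below, uniformly in $h$ and $D$, if and only if $\mathscr A/\|\mathscr A\|$ is Lipschitz. For (1.2), the corresponding condition is that $\mathscr A$ be Lipschitz (Theorem 3.1).
2. For solvable pseudo-monotone problems, the algorithm has best residual $o(n^{-1/2})$, and converges linearly under an error bound, in two cases (Theorem 3.2). In the first, $\mathscr A$ is a Lipschitz operator times a uniformly continuous function with positive infimum, and $\mathscr T$ is quasi-nonexpansive. In the second, which is the main one, $\mathscr T=I$ and $\mathscr A$ is bounded away from zero and *tangentially Lipschitz* near $D$. A uniform lower bound on the steps need not exist in this case.
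3. Under the same hypotheses, (1.2) can be arbitrarily slow. Linear convergence can also fail if tangential Lipschitz continuity is replaced by Hölder continuity of any exponent below one (Examples 4.1 and 4.3).

Section 2 collects definitions and geometric lemmas. Section 3 proves the two theorems, and Section 4 gives three examples.

## 2. Preliminaries

For $x\in D$, let $N_D(x)=\{\nu:\langle\nu,y-x\rangle\le0\ \forall y\in D\}$. Recall that $s=P_Dz$ if and only if $s\in D$ and $z-s\in N_D(s)$. Closed balls are denoted by $B(x,R)$. Where $\mathscr Ax\ne0$, the *direction field* of $\mathscr A$ is

$$Ux=\mathscr Ax/\|\mathscr Ax\|.$$

A mapping that is uniformly continuous on bounded sets is also bounded on bounded sets.

**Definition 2.1.** *The operator $\mathscr A$ is pseudo-monotone if $\langle\mathscr Ax,y-x\rangle\ge0$ implies $\langle\mathscr Ay,y-x\rangle\ge0$. It is strongly pseudo-monotone if the same premise implies $\langle\mathscr Ay,y-x\rangle\ge\sigma\|y-x\|^2$ for a fixed $\sigma>0$. The mapping $\mathscr T$ is quasi-nonexpansive if $\operatorname{Fix}(\mathscr T)\neq\emptyset$ and $\|\mathscr Tx-\varrho\|\le\|x-\varrho\|$ for all $x\in H$ and $\varrho\in\operatorname{Fix}(\mathscr T)$.*

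**Definition 2.2.** *The operator $\mathscr A$ is tangentially Lipschitz on $E\subset H$, with constant $K$, if $\inf_E\|\mathscr A\|>0$ and*

$$\|Ux-Uy\|\le K\|x-y\|\quad\text{for all }x,y\in E\text{ with }\langle\mathscr Ax,y-x\rangle=0.\tag{2.1}$$

**Definition 2.3.** *The residual of $x\in D$ is $r(x)=\inf\{\|\mathscr Ax+\nu\|:\nu\in N_D(x)\}$. The error bound holds if for every bounded $E\subset D$ there is $c>0$ such that*

$$\operatorname{dist}(x,\Delta)\le c\,r(x)\quad\forall x\in E.\tag{2.2}$$

The residual vanishes exactly on $\Diamond$, so (2.2) forces $\Delta=\Diamond$. It does not force uniqueness of the solution.

**Lemma 2.1.** *(See, e.g., [17].) Let $h,w\in H$ and $\psi(\tau)=\|h-P_D(h-\tau w)\|$. On $(0,\infty)$, the function $\psi(\tau)$ is nondecreasing and $\psi(\tau)/\tau$ is nonincreasing.*

*Proof.* Put $p_i=h-P_D(h-\tau_iw)$ for $i=1,2$. The two projection inequalities give $\langle p_1/\tau_1-p_2/\tau_2,p_1-p_2\rangle\le0$. By Cauchy–Schwarz, $(\|p_1\|/\tau_1-\|p_2\|/\tau_2)(\|p_1\|-\|p_2\|)\le0$, which implies both claims. □

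**Lemma 2.2.** *Let $\mathscr A$ be pseudo-monotone and $x^*\in\Delta$. The error bound holds in each of the following cases:*

(1) *On each bounded subset of $D$, $\langle\mathscr Ax,x-x^*\rangle\ge\sigma\|x-x^*\|^2$ for some $\sigma>0$. This includes strongly pseudo-monotone operators.*

(2) *$D$ is a ball of radius $R>0$ and $a=\inf_D\|\mathscr A\|>0$.*

*Proof.* For $x\in D$ and $\nu\in N_D(x)$,

$$\|\mathscr Ax+\nu\|\|x-x^*\|\ge\langle\mathscr Ax,x-x^*\rangle+\langle\nu,x-x^*\rangle,$$

and both terms on the right are nonnegative. This proves (1).

In case (2), the last term is at least $\|\nu\|\|x-x^*\|^2/(2R)$. If $\|\mathscr Ax+\nu\|\le a/2$, then $\|\nu\|\ge a/2$, so $\|x-x^*\|\le(4R/a)\|\mathscr Ax+\nu\|$. Otherwise, the same bound follows from $\|x-x^*\|\le2R$. □

For gradients, (2.1) follows from a bound on the curvature of each level set, with no condition on how the level sets are spaced.

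**Lemma 2.3.** *Let $f$ be differentiable and pseudoconvex on $H$, let $\mathscr A=\nabla f$, and let $\inf_E\|\mathscr A\|>0$. Suppose that, for some $R>0$,*

$$B(x-RUx,R)\subset\{z:f(z)\le f(x)\}\quad\forall x\in E.$$

*Then $\mathscr A$ is tangentially Lipschitz on $E$ with constant $2/R$.*

*Proof.* Let $x,y\in E$ with $\langle Ux,y-x\rangle=0$. Pseudoconvexity gives $f(y)\ge f(x)$, so $z=x-RUx+RUy$ satisfies $f(z)\le f(y)$. Since $f$ is quasiconvex, $\langle Uy,z-y\rangle\le0$. This reads

$$\tfrac R2\|Uy-Ux\|^2\le\langle Uy,y-x\rangle=\langle Uy-Ux,y-x\rangle,$$

and (2.1) follows. □

The next lemma extends (2.1) to other pairs, at the cost of a square root. A similar effect is known for continuous solutions of Burgers-type balance laws, which are Lipschitz along characteristics and $1/2$-Hölder across them [18].

**Lemma 2.4.** *Let $\mathscr A$ be tangentially Lipschitz on $E$ with constant $K$, and let $\rho>0$. If $x\in E$, $B(z,\rho)\subset E$ and $\langle Ux,Uz\rangle\ge0$, then*

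$$\|Ux-Uz\|\le(K+2/\rho)\|x-z\|+\sqrt{3K|\langle Ux,z-x\rangle|}.$$

*Proof.* Put $\theta=\|Ux-Uz\|$ and $\eta=\langle Ux,z-x\rangle$. We may assume $\theta>0$. The vector $w=Ux-\langle Ux,Uz\rangle Uz$ is orthogonal to $Uz$, and

$$\langle Ux,w\rangle=\|w\|^2=1-\langle Ux,Uz\rangle^2\ge\theta^2/2.$$

Hence $y=z-\eta w/\|w\|^2$ satisfies

$$\langle Uz,y-z\rangle=0,\qquad\langle Ux,y-x\rangle=0,\qquad\|y-z\|\le\sqrt2|\eta|/\theta.$$

If $\|y-z\|>\rho$, then $\theta\le\sqrt2|\eta|/\rho\le2\|x-z\|/\rho$. Otherwise $y\in E$, and (2.1) applies to both $(x,y)$ and $(z,y)$. Thus

$$\theta\le K\|y-x\|+K\|y-z\|\le K\|x-z\|+3K|\eta|/\theta,$$

which gives $\theta\le K\|x-z\|+\sqrt{3K|\eta|}$. □

## 3. Main results

We work under the following two assumptions. The parameter range in the first contains that of [5].

**Assumption 3.1.**

(a) *$\mathscr A:H\to H$ is pseudo-monotone and uniformly continuous on bounded sets, $\mathscr T$ is quasi-nonexpansive, and $\Delta\ne\emptyset$.*

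(b) *$\gamma>0$, $l,\mu\in(0,1)$, $\varpi\ge0$, $\kappa_n\in[0,1]$, and $\varpi(1+\kappa_n)\le\min\{\frac{1-\mu}2,1-\kappa_n\}$.*

**Assumption 3.2.** *One of the following holds:*

(R1) *$\mathscr A=\phi M$, where $M:H\to H$ is Lipschitz on bounded sets, and $\phi:H\to(0,\infty)$ is uniformly continuous with positive infimum on each bounded set.*

(R2) *$\mathscr T=I$ and, for some $\delta>0$, $\mathscr A$ is tangentially Lipschitz on every bounded subset of $\{x:\operatorname{dist}(x,D)<\delta\}$.*

The algorithm is that of [5]. We omit its stopping instruction, so that the sequences are infinite.

---

**Algorithm 1** [5]

**Initialization:** Choose $x_0,x_1\in H$. For $n=1,2,\dots$, perform the following steps.

**Step 1.** Put $h_n=x_n$ if $n$ is even, and $h_n=x_n+\varpi(x_n-x_{n-1})$ if $n$ is odd.

**Step 2.** For $\tau=\gamma,\gamma l,\gamma l^2,\dots$, compute $s$ and $e$ from (1.1) with $h=h_n$, until (1.3) holds. Denote the accepted values by $\tau_n,s_n,e_n$.

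**Step 3.** Put $x_{n+1}=(1-\kappa_n)e_n+\kappa_n\mathscr Te_n$.

---

We begin with a single trial step. In (1.1), put $\nu=h-\tau\mathscr Ah-s\in N_D(s)$. By the formula for the projection onto $\mathscr H$, there is $\lambda\ge0$ with

$$h-\tau\mathscr As-e=\lambda\nu,\qquad\langle\nu,s-e\rangle\ge0,\qquad\lambda\langle\nu,s-e\rangle=0.\tag{3.1}$$

Consequently, for every real $t$,

$$q_t:=\tau(\mathscr As-t\mathscr Ah)+(t-1)(h-s)=(s-e)+(t-\lambda)\nu,\tag{3.2}$$

$$\langle q_t,s-e\rangle=\|s-e\|^2+t\langle\nu,s-e\rangle.\tag{3.3}$$

The left side of (1.3) is $\langle q_1,s-e\rangle$.

**Lemma 3.1.** *Let $\mathscr A$ be continuous.*

(1) *If (1.3) holds, then $\|s-e\|\le\mu\|h-s\|$ and $r(s)\le2\|h-s\|/\tau$.*

(2) *The test (1.3) holds whenever there is $t$ with*

$$|t-1|\le\frac\mu4,\qquad\tau\|\mathscr As-t\mathscr Ah\|\le\frac\mu2\|h-s\|.$$

(3) *With either (1.2) or (1.3), the line search terminates.*

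*Proof.* (1) By (3.3) and (1.3), $\|s-e\|^2\le\langle q_1,s-e\rangle\le\mu\|h-s\|\|s-e\|$. By (3.1), $r(s)\le\|h-e\|/\tau\le2\|h-s\|/\tau$.

(2) Here $\|q_t\|\le\frac34\mu\|h-s\|$ and $t\ge\frac34$. Both terms on the right of (3.3) are nonnegative, so

$$\tfrac34\langle q_1,s-e\rangle\le\langle q_t,s-e\rangle\le\tfrac34\mu\|h-s\|\|s-e\|.$$

(3) Since (1.2) implies (1.3), it suffices to consider (1.2). Suppose that every trial fails, so that $s\ne h$ and $\mu\|h-s\|<\tau\|\mathscr As-\mathscr Ah\|$ for all trials. As $\tau\to0$ we have $s\to P_Dh$, and this inequality forces $P_Dh=h$. It then gives $\|h-s\|/\tau\to0$, contrary to Lemma 2.1. □

From now on, put

$$d_n=\|h_n-s_n\|,\qquad v_n=d_n/\tau_n.$$

Thus $r(s_n)\le2v_n$. The next lemma is the Fejér estimate of [5, Lemma 3.1] with a uniform decrement. Its first step is the standard hybrid extragradient computation [19].

**Lemma 3.2.** *Let Assumption 3.1 hold, and put $c_\mu=(1-\mu)(1-\mu^2)/2$. For $\varrho\in\Delta$, $k\ge1$ and $n\ge2k$,*

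$$\max\{\|x_n-\varrho\|,\|h_n-\varrho\|\}\le\|x_{2k}-\varrho\|,\qquad c_\mu\sum_{j\ge2k}d_j^2\le\operatorname{dist}(x_{2k},\Delta)^2.\tag{3.4}$$

*Proof.* Pseudo-monotonicity gives $\langle\mathscr As_n,s_n-\varrho\rangle\ge0$. Hence $\langle h_n-e_n,s_n-\varrho\rangle\ge0$ by (3.1). With Lemma 3.1(1), this yields

$$\|h_n-\varrho\|^2-\|e_n-\varrho\|^2=d_n^2-\|e_n-s_n\|^2+2\langle h_n-e_n,s_n-\varrho\rangle\ge(1-\mu^2)d_n^2.$$

Put $g_n=\|\mathscr Te_n-e_n\|$. Since $\mathscr T$ is quasi-nonexpansive,

$$\|x_{n+1}-\varrho\|^2\le\|h_n-\varrho\|^2-(1-\mu^2)d_n^2-\kappa_n(1-\kappa_n)g_n^2.\tag{3.5}$$

Now let $n$ be even, so that $h_n=x_n$ and $\|x_{n+1}-x_n\|\le(1+\mu)d_n+\kappa_ng_n$. By Cauchy–Schwarz and Assumption 3.1(b),

$$\begin{aligned}\varpi\|x_{n+1}-x_n\|^2&\le\varpi(1+\kappa_n)\big[(1+\mu)^2d_n^2+\kappa_ng_n^2\big]\\&\le\tfrac{1+\mu}2(1-\mu^2)d_n^2+\kappa_n(1-\kappa_n)g_n^2.\end{aligned}$$

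Together with (3.5), this gives

$$\begin{aligned}\|h_{n+1}-\varrho\|^2-\|x_n-\varrho\|^2&=(1+\varpi)\big[\|x_{n+1}-\varrho\|^2-\|x_n-\varrho\|^2+\varpi\|x_{n+1}-x_n\|^2\big]\\&\le-c_\mu d_n^2.\end{aligned}$$

Applying (3.5) at $n+1$, we obtain

$$\|x_{n+2}-\varrho\|^2\le\|x_n-\varrho\|^2-c_\mu(d_n^2+d_{n+1}^2).$$

These inequalities prove the first claim. Summing the last one and taking the infimum over $\varrho$ proves the second. □

The usual analysis passes from $d_n$ to $v_n$ through a lower bound on $\tau_n$. The following recursion replaces that bound.

**Lemma 3.3.** *Let Assumptions 3.1 and 3.2 hold. There is $C>0$ such that, for all sufficiently large $n$,*

$$v_n\le\tfrac14(v_{n-1}+v_{n-2})+C(d_n+d_{n-1}+d_{n-2}),\tag{3.6}$$

$$v_n\le C\tau_n.\tag{3.7}$$

*In case (R1), $\inf_n\tau_n>0$.*

*Proof.* Throughout, $n$ is large and $C$ denotes constants independent of $n$. By Lemma 3.2, $\{h_n\}$ is bounded and $d_n\to0$. Both inequalities are immediate when $\tau_n=\gamma$.

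Suppose that $\tau_n<\gamma$. Then the trial $\tau'=\tau_n/l$ was rejected. Put $s'=P_D(h_n-\tau'\mathscr Ah_n)$ and $d'=\|h_n-s'\|$. Lemma 2.1 gives

$$d_n\le d'\le d_n/l,\qquad lv_n\le d'/\tau'\le v_n.\tag{3.8}$$

*Case (R1).* Since $d'\to0$, the number $t=\phi(s')/\phi(h_n)$ satisfies $|t-1|\le\mu/4$. By Lemma 3.1(2), rejection implies

$$\tfrac\mu2d'<\tau'\phi(s')\|Ms'-Mh_n\|\le C\tau'd'.$$

Thus $\inf_n\tau_n>0$, and (3.6) and (3.7) follow.

*Case (R2).* Now $x_{j+1}=e_j$, so

$$h_{j+1}=h_j+\omega_j(e_j-h_j),\qquad\omega_j=\begin{cases}1,&j\text{ odd},\\1+\varpi,&j\text{ even},\end{cases}\tag{3.9}$$

with $1\le\omega_j\le3/2$. Put

$$m=d_n+d_{n-1}+d_{n-2},\qquad W=v_{n-1}+v_{n-2},$$

$$Q=\{s_{n-2},e_{n-2},s_{n-1},e_{n-1},s',h_n\}.$$

By (3.8), (3.9) and Lemma 3.1(1), $\operatorname{diam}Q\le Cm\to0$. Also, $Q$ meets $D$. Hence the balls $B(z,\delta/3)$ with $z\in Q$ lie in a fixed bounded set $E$ on which $\mathscr A$ is tangentially Lipschitz.

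Choose $a,b>0$ with $a\le\|\mathscr A\|\le b$ on $E$. By uniform continuity,

$$\langle Ux,Uz\rangle\ge0,\qquad\left|\frac{\|\mathscr Az\|}{\|\mathscr Ax\|}-1\right|\le\frac\mu4\qquad\forall x,z\in Q.$$

Put $u=Uh_n$ and $\theta=\max_{z\in Q}\|Uz-u\|$.

We first use the rejection. For $t=\|\mathscr As'\|/\|\mathscr Ah_n\|$, we have $\mathscr As'-t\mathscr Ah_n=\|\mathscr As'\|(Us'-u)$. Lemma 3.1(2) and (3.8) therefore give

$$v_n\le C_0\|Us'-u\|\le C_0\theta,\qquad C_0=\frac{2b}{\mu l}.\tag{3.10}$$

By Lemma 2.4, $\|Us'-u\|\le C\sqrt{d_n}=C\sqrt{\tau_nv_n}$. This proves (3.7).

We next show that $Q$ lies close to a hyperplane orthogonal to $u$. For $j=n-2,n-1$, define

$$w_j=Us_j-\frac{h_j-e_j}{\tau_j\|\mathscr As_j\|},\qquad w'=u-\frac{h_n-s'}{\tau'\|\mathscr Ah_n\|}.$$

By (3.1) and the definition of $s'$, for all $y\in D$,

$$\langle w_j,y-s_j\rangle\ge0,\qquad\langle w',y-s'\rangle\ge0,\qquad\langle w_j,e_j-s_j\rangle=0.\tag{3.11}$$

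Moreover, $\|w_j-u\|\le\theta+2v_j/a$ and $\|w'-u\|\le v_n/a$. By (3.10), all three vectors are within $C(\theta+W)$ of $u$.

Let $p,p'$ be any two of the feasible points $s_{n-2},s_{n-1},s'$. Apply the inequality in (3.11) based at $p$ with $y=p'$, and then exchange the two points. Since $\|p-p'\|\le Cm$, we get

$$|\langle u,p-p'\rangle|\le C(\theta+W)m.$$

The equality in (3.11) gives the same bound for $|\langle u,e_j-s_j\rangle|$. Finally, $h_n$ equals either $e_{n-1}$ or $e_{n-1}+\varpi(e_{n-1}-e_{n-2})$. It follows that

$$|\langle u,z-h_n\rangle|\le C(\theta+W)m\quad\forall z\in Q.$$

Now apply Lemma 2.4 with $x=h_n$ and each $z\in Q$. For every $\epsilon\in(0,1)$,

$$\theta\le Cm+C\sqrt{(\theta+W)m}\le\epsilon(\theta+W)+C_\epsilon m.$$

Choose $\epsilon$ with $C_0\epsilon/(1-\epsilon)\le1/4$. Then (3.10) gives $v_n\le W/4+Cm$, which is (3.6). □

Our first theorem identifies when a uniform lower bound on the steps exists. It does not need pseudo-monotonicity.

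**Theorem 3.1.** *Fix $\gamma>0$ and $l,\mu\in(0,1)$. Let $\mathscr A$ be uniformly continuous on bounded sets, and let $\Omega$ be a nonempty bounded set with $\inf_\Omega\|\mathscr A\|>0$. Let $\tau_0$ be the infimum of the selected step sizes over all $h\in\Omega$ and all nonempty closed convex $D\subset\Omega$.*

(1) *For the test (1.3), $\tau_0>0$ if and only if $U$ is Lipschitz on $\Omega$.*

(2) *For the test (1.2), $\tau_0>0$ if and only if $\mathscr A$ is Lipschitz on $\Omega$.*

*Proof.* Choose $a,b>0$ with $a\le\|\mathscr A\|\le b$ on $\Omega$.

(1) Suppose that $U$ is $K$-Lipschitz. Choose $\rho>0$ so that $t=\|\mathscr As\|/\|\mathscr Ah\|$ satisfies $|t-1|\le\mu/4$ whenever $h,s\in\Omega$ and $\|h-s\|\le\rho$. A trial with $\|h-s\|\le\rho$ passes by Lemma 3.1(2) if $\tau bK\le\mu/2$. A trial with $\|h-s\|>\rho$ satisfies (1.2), and hence (1.3), if $2b\tau\le\mu\rho$. Thus $\tau_0>0$.

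Conversely, let $\tau_0>0$ and $h,s\in\Omega$, and take $D=\{s\}$. For the accepted step, (3.2) with $t=\lambda$ and Lemma 3.1(1) give

$$\tau_0\|\mathscr As-\lambda\mathscr Ah\|\le(2+\lambda)\|h-s\|.$$

If $\|h-s\|\le a\tau_0/2$, then $\lambda a-b\le(2+\lambda)a/2$, so $\lambda\le2+2b/a$. Hence

$$\|Us-Uh\|\le\frac{2\|\mathscr As-\lambda\mathscr Ah\|}{\|\mathscr As\|}\le\frac{2(4+2b/a)}{a\tau_0}\|h-s\|.$$

For the remaining pairs, $\|Us-Uh\|\le2\le4\|h-s\|/(a\tau_0)$.

(2) Sufficiency is immediate. For necessity, $D=\{s\}$ gives $\tau_0\|\mathscr As-\mathscr Ah\|\le\mu\|s-h\|$. □

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold. For all starting points, the sequences of Algorithm 1 have the following properties.*

(1) *$\sum_nr(s_n)^2<\infty$. In particular, $\min_{j\le n}r(s_j)=o(n^{-1/2})$.*

(2) *If the error bound (2.2) holds, then there are $x^*\in\Delta$, $C>0$ and $q\in(0,1)$ with $\|x_n-x^*\|\le Cq^n$ for all $n$.*

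(3) *There is $c>0$ with $\tau_n\ge c\,r(s_n)$ for all $n$. Hence an iteration with $r(s_n)\ge\varepsilon$ uses $O(\log(1/\varepsilon))$ trials as $\varepsilon\to0$. In case (R1), the number of trials per iteration is bounded.*

*Proof.* Let $k$ be large, let $N\ge2k+2$, and put $S=(\sum_{n=2k+2}^Nv_n^2)^{1/2}$. Minkowski's inequality and (3.6) give

$$S\le\tfrac12S+\tfrac12(v_{2k}+v_{2k+1})+3C\Big(\sum_{n\ge2k}d_n^2\Big)^{1/2}.$$

Absorb $S/2$, use (3.4) and let $N\to\infty$. With a constant $C_1$ independent of $k$, we obtain

$$\sum_{n\ge2k+2}v_n^2\le C_1\big(v_{2k}^2+v_{2k+1}^2+\operatorname{dist}(x_{2k},\Delta)^2\big).\tag{3.12}$$

Since $r(s_n)\le2v_n$, the series in (1) converges. The rate follows from

$$\frac n2\min_{j\le n}r(s_j)^2\le\sum_{j\ge n/2}r(s_j)^2\to0.$$

For (2), apply (2.2) on the bounded set $\{s_n\}$. Since $h_{2k}=x_{2k}$,

$$\operatorname{dist}(x_{2k},\Delta)\le d_{2k}+c\,r(s_{2k})\le(\gamma+2c)v_{2k}.\tag{3.13}$$

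Put $\Sigma_k=\sum_{n\ge2k}v_n^2$. By (3.12) and (3.13), $\Sigma_{k+1}\le C_2(\Sigma_k-\Sigma_{k+1})$ for large $k$, that is,

$$\Sigma_{k+1}\le\frac{C_2}{1+C_2}\Sigma_k.$$

By (3.13) again, $\operatorname{dist}(x_{2k},\Delta)$ tends to zero geometrically. The first inequality in (3.4) gives

$$\|x_n-x_{n'}\|\le2\operatorname{dist}(x_{2k},\Delta)\quad\forall n,n'\ge2k.$$

Thus $\{x_n\}$ converges geometrically to a point of the closed set $\Delta$.

Statement (3) follows from Lemma 3.3, after adjusting the constant for finitely many indices. □

**Remark 3.1.** The modulus of continuity of $\|\mathscr A\|$ in (R2), or of $\phi$ in (R1), affects only the index from which (3.6) holds. It does not enter the ratio $q$. By Lemma 2.3, case (R2) covers pseudoconvex minimization whenever, near $D$, the gradient is bounded away from zero and the sublevel sets satisfy a uniform interior ball condition. The gradient need only be uniformly continuous on bounded sets.

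## 4. Examples

The comparisons in this section are proved analytically. Throughout, $\mathscr T=I$, the parameters satisfy Assumption 3.1(b), and $\omega_n$ is as in (3.9). The first example separates the two tests.

**Example 4.1.** *Let $b_n>0$ with $b_n\to0$, and let $D=\mathbb R\times[0,\infty)$. There is a uniformly continuous pseudo-monotone operator on $\mathbb R^2$ that satisfies (R1), (R2) and the error bound, with $\Delta=\{0\}$, and has the following property. From $x_0=x_1=(1,0)$, Algorithm 1 converges linearly, but with (1.2) in place of (1.3) it satisfies $\|x_n\|\ge b_n$ for all large $n$.*

*Proof.* Choose $t_n\in\{\gamma,\gamma l,\dots\}$ such that $\sum t_n=\infty$ and

$$\exp\Big(-\frac2\gamma\sum_{j<n}t_j\Big)\ge b_n\quad\text{for large }n.$$

To do so, take a sufficiently slowly divergent series with terms in $(0,\gamma]$ and round each term down to a trial value. For $c\in(0,\mu/(2\gamma))$, define

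$$y_1=1,\qquad y_{n+1}=y_n\big(1-\omega_nct_n(1-ct_n)\big).$$

Then $y_n\downarrow0$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, we also have $y_n\ge b_n$ for large $n$.

Call the numbers $y_n$ and $y_n(1-c\tau)$ *nodes*, where $\tau$ ranges over the trial values with $\tau\ge t_n$. As polynomials in $c$, they have degrees $2n-2$ and $2n-1$ and are pairwise distinct. By avoiding countably many values, we can fix $c$ so that all nodes are distinct. They lie in $(0,1]$ and accumulate only at $0$.

Put $\phi(\xi)=c(1+2\xi)$ at the nodes $\xi=y_n(1-c\tau)$ with $\tau>t_n$. Put $\phi=c$ at all other nodes and outside $(0,1]$, and interpolate linearly between consecutive nodes. Then $c\le\phi(\xi)\le c(1+2|\xi|)$, so $\phi$ is continuous at $0$ as well. Define

$$\mathscr A(\xi,\zeta)=\phi(\xi)(\xi,1).$$

This operator is uniformly continuous and is a positive multiple of a monotone Lipschitz operator. Both (R1) and (R2) hold, and Lemma 2.2(1) applies with $x^*=0$. Theorem 3.2 gives linear convergence of Algorithm 1.

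Now use (1.2), and suppose that $h_n=(y_n,0)$. A trial gives $s=(y_n(1-c\tau),0)$, so (1.2) reads

$$\|\mathscr As-\mathscr Ah_n\|\le\mu cy_n.$$

For $\tau>t_n$, the second component of $\mathscr As-\mathscr Ah_n$ is $2cy_n(1-c\tau)\ge cy_n$, and the trial is rejected. For $\tau=t_n$, the left side is $c^2t_ny_n$, and the trial is accepted. Then $e_n=(y_n(1-ct_n(1-ct_n)),0)$ and $h_{n+1}=(y_{n+1},0)$. By induction, $\|x_{n+1}\|=\|e_n\|\ge y_{n+1}$ for all $n$. □

The second example shows that (R2) reaches operators which no rescaling makes Lipschitz.

**Example 4.2.** *There is a continuous pseudo-monotone operator $\mathscr A$ that is tangentially Lipschitz on $\mathbb R^2$, such that no product of $\mathscr A$ with a positive function is $\alpha$-Hölder at any point, for any $\alpha>1/2$.*

*Proof.* Put

$$F(\xi,\beta)=\beta-\frac{\xi^2}2+\sum_{k\ge1}\frac{\sin(2^k\xi+4^k\beta)}{4^{k+1}k^2}.$$

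Then $F\in C^1$, $\frac12\le F_\beta\le\frac32$ and $-\frac32\le F_{\xi\xi}\le-\frac12$. Each $z=(\xi,\zeta)$ satisfies $\zeta=F(\xi,\beta)$ for a unique $\beta$, which depends continuously on $z$. Define $\mathscr Az=(-p,1)$, where $p=F_\xi(\xi,\beta)$.

Let primes denote the same quantities at a second point $z'$, and suppose that $\langle\mathscr Az,z'-z\rangle\ge0$. Concavity gives $\zeta'\ge\zeta+p(\xi'-\xi)\ge F(\xi',\beta)$, so $\beta'\ge\beta$. Hence

$$F(y,\beta)\le F(y,\beta')\le\zeta'+p'(y-\xi')\quad\forall y\in\mathbb R.\tag{4.1}$$

Taking $y=\xi$ proves pseudo-monotonicity.

If $\langle\mathscr Az,z'-z\rangle=0$, then also $F(y,\beta)\ge\zeta'+p(y-\xi')-\frac34(y-\xi)^2$. With (4.1), this gives

$$(p-p')(y-\xi')\le\tfrac34(y-\xi)^2.$$

The choices $y=\xi$ and $y=2\xi'-\xi$ show that $|p-p'|\le3|\xi-\xi'|$; note that $\xi=\xi'$ forces $z=z'$. Thus (2.1) holds with $K=3$.

Suppose that a positive multiple of $\mathscr A$ is $\alpha$-Hölder at $z$. Then so is $p$, which is minus the ratio of its components. Since $F(\xi,\cdot)$ is Lipschitz and $G=F_\xi(\xi,\cdot)$ is bounded, $|G(\beta+y)-G(\beta)|\le C|y|^\alpha$ for all $y$.

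We apply the usual argument for lacunary series. Take a Schwartz function $\chi$ whose Fourier transform is supported in $(1/2,2)$ and equals $1$ at $1$. Only the $k$th term of the series contributes to the following integral, so

$$\frac1{2^{k+3}k^2}=\left|\int_{\mathbb R}\big(G(\beta+4^{-k}y)-G(\beta)\big)\chi(y)\,dy\right|\le C'4^{-k\alpha}.$$

Letting $k\to\infty$ gives $\alpha\le1/2$. □

For this operator, Theorem 3.1 gives $\tau_0=0$ on every disc. The Hölder estimate $O(n^{-\alpha/2})$ gives at best $O(n^{-1/4})$, however the operator is rescaled. Theorem 3.2 nevertheless gives $o(n^{-1/2})$ for every $D$ on which the VIP is solvable, and linear convergence on every disc. Both conclusions survive multiplication by any positive continuous function, including a nowhere Hölder one.

The last example shows that the exponent one in (2.1) is needed for linear convergence.

**Example 4.3.** *Let $\alpha\in[1/2,1)$, $D=\mathbb R^2\times[0,\infty)$, and*

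$$\mathscr A(\xi_1,\xi_2,\xi_3)=(\operatorname{sgn}(\xi_1)|\xi_1|^\alpha,\ \xi_2,\ 1).$$

*Then $\mathscr A$ is monotone, bounded away from zero and $\alpha$-Hölder on bounded sets, and the error bound holds with $\Delta=\{0\}$. From $x_0=x_1=(1,1,0)$, Algorithm 1 does not converge linearly to $0$.*

*Proof.* The error bound follows from Lemma 2.2(1), and the other properties of $\mathscr A$ are clear. The iterates have the form $h_n=(y_n,z_n,0)$. While $y_n>0$, put $\theta_n=\tau_ny_n^{\alpha-1}$. Then

$$\frac{y_{n+1}}{y_n}=1-\omega_n\theta_n\operatorname{sgn}(1-\theta_n)|1-\theta_n|^\alpha,\qquad\frac{z_{n+1}}{z_n}=1-\omega_n\tau_n(1-\tau_n)\ge e^{-3\tau_n}.$$

Since $\theta(1-\theta)^\alpha\le\theta\sqrt{1-\theta}\le2/5$ on $[0,1]$, we have $y_{n+1}\ge\frac25y_n>0$ for all $n$. Moreover, $y_{n+1}\ge\theta_ny_n$ whenever $\theta_n\ge2$.

Suppose that $x_n$, and hence $h_n$, tends to $0$ linearly. The inequality for $z_n$ gives $\sum_{j<n}\tau_j\ge cn$ for some $c>0$ and all large $n$. Since $\tau_j\le\gamma$, the set $J=\{j:\tau_j\ge c/2\}$ has positive lower density.

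As $y_j\to0$, we have $\theta_j\to\infty$ along $J$. Thus the ratios $y_{j+1}/y_j$ are always at least $2/5$, and they tend to infinity along a set of positive lower density. This forces $y_n\to\infty$, a contradiction. □

## 5. Conclusions

Where a uniformly continuous operator is bounded away from zero, the test (1.3) has uniformly positive steps on a bounded set exactly when the direction field is Lipschitz there. For solvable pseudo-monotone problems with $\mathscr T=I$, tangential Lipschitz continuity near $D$ already gives the rates of the Lipschitz theory: best residual $o(n^{-1/2})$, and linear convergence under an error bound. The classical test admits no convergence rate on this class. For a general quasi-nonexpansive $\mathscr T$, we have proved these rates only under (R1), because the Mann step can move the iterates away from the supporting hyperplanes used in Lemma 3.3.
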